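# Ratio 2 for On-Line Weighted Completion Time Scheduling on Identical Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive over time and must be scheduled without preemption on $m$ identical machines so as to minimize their total weighted completion time. We prove that a deterministic rule of Tao is 2-competitive for every $m$. No deterministic guarantee independent of $m$ can be smaller, and the best previous one was 2.11. After one parameter of the rule is adjusted, the ratio is strictly below 2 for each $m\ge 2$, and at most $1.67+1.5/\sqrt m$. All bounds hold against a supermodular relaxation that extends the single machine relaxation of Goemans.

## 1 Introduction

We study the on-line version of $P|r_j|\sum_j w_jC_j$. There are $m$ identical machines and a set $N=\{1,\dots,n\}$ of jobs. The scheduler learns of job $j$ at its release date $r_j\ge0$, together with its processing time $p_j>0$ and its weight $w_j\ge0$. A job that starts at time $s_j\ge r_j$ occupies one machine during $[s_j,C_j)$, where $C_j=s_j+p_j$. An algorithm is $\rho$-competitive if its cost never exceeds $\rho$ times the off-line optimum. We write $p(S)=\sum_{j\in S}p_j$, $p^2(S)=\sum_{j\in S}p_j^2$ and $x^+=\max(x,0)$.

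On one machine the best deterministic ratio is 2. The lower bound is due to Hoogeveen and Vestjens [8] and the algorithm to Anderson and Potts [1]. Liu and Lu [10] obtained ratio 2 on any number of machines when all weights are equal. For arbitrary weights, the guarantee valid for all $m$ went from $4+\epsilon$ [7] to 3.28 [13], 2.62 [3], $2.5-1/(2m)$ [15], 2.28 [16] and 2.11 [11]. For large $m$, Sitters [14] gave an algorithm with ratio $1.791(1+1/\sqrt m)^2$. Vestjens [17] proved a lower bound of 1.309 for every $m$.

We show that ratio 2 can be achieved with arbitrary weights on any number of machines (Theorem 7). This determines the deterministic competitive ratio of the problem when $m$ is part of the instance. We also show that one machine is the only worst case: a smaller ratio is possible for each $m\ge2$ (Theorem 8). A second analysis gives the ratio $1.67+1.5/\sqrt m$ (Theorem 9). Together these improve, for every $m\ge2$, the published deterministic bounds that we know of. We do not determine the best ratio for any fixed $m\ge 2$.

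The algorithm is not new. It is the average delayed rule of Tao [15], with its threshold multiplied by a parameter, and for $m=1$ it is the rule of [1]. Our contribution is the analysis.

Our starting point is the relaxation of Goemans [5] for one machine, which consists of inequalities $\sum_{j\in S}p_jC_j\ge g(S)$ with $g$ supermodular. On-line algorithms have used it by rounding the preemptive schedule associated with its greedy solution [3, 6]. We instead compare the algorithm directly with the inequalities that the greedy solution makes tight. This eliminates the weights. Each of the sets involved then splits into blocks, much as in the canonical decomposition of [5]. The main step is a bound on the start times within a block (Lemma 5).

## 2 A supermodular relaxation for identical machines

Let $f_S(t)$ be the largest amount of work that a preemptive schedule can perform on the jobs of $S$ by time $t$. A job may change machines but may not use two at once. Define
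$$g(S)=\tfrac12p^2(S)+\int_0^\infty\big(p(S)-f_S(t)\big)\,dt .$$
For $m=1$ this is the function of [5], and the next two lemmas follow the reasoning given there.

**Lemma 1.** *Every schedule, preemptive or not, satisfies $\sum_{j\in S}p_jC_j\ge g(S)$ for all $S\subseteq N$.*

*Proof.* Let $u_j(t)$ be the unprocessed amount of job $j$ at time $t$. Then $u_j(t)\le\min\{p_j,(C_j-t)^+\}$, so $\int_0^\infty u_j(t)\,dt\le p_jC_j-p_j^2/2$. Sum over $S$ and use $\sum_{j\in S}u_j(t)\ge p(S)-f_S(t)$. ∎

**Lemma 2.** *The function $g$ is supermodular. In particular, $g(S)\ge\sum_i g(S_i)$ for every partition $S_1,S_2,\dots$ of $S$.*

*Proof.* Cut $[0,t]$ into intervals at the release dates. Form a network in which job $j$ supplies at most $p_j$ and can send at most $|I|$ to each interval $I\subseteq[r_j,t]$. Each interval $I$ can send at most $m|I|$ to the sink. Then $f_S(t)$ is the value of a maximum flow from the sources in $S$. Such a value is a submodular function of the set of sources [12]. Since $p(S)$ and $p^2(S)$ are modular, $g$ is supermodular. The last statement follows because $g(\emptyset)=0$. ∎

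Let $Z$ be the minimum of $\sum_jw_jC_j$ subject to the inequalities of Lemma 1. It is a lower bound even on the preemptive optimum.

Number the jobs so that $w_1/p_1\ge\dots\ge w_n/p_n$, with ties broken by order of arrival. A job with a smaller index has *higher priority*. Put $N_k=\{1,\dots,k\}$ and $\delta_k=w_k/p_k-w_{k+1}/p_{k+1}\ge0$, with $\delta_n=w_n/p_n$. Every vector $C$ satisfies
$$\sum_jw_jC_j=\sum_k\delta_k\sum_{j\in N_k}p_jC_j .$$
Hence $Z\ge\sum_k\delta_kg(N_k)$, and by supermodularity the greedy algorithm attains this value. A schedule therefore costs at most $\rho Z$ whenever
$$\sum_{j\in N_k}p_jC_j\le\rho\, g(N_k)\qquad\text{for all }k. \tag{1}$$

We need one family of lower bounds on $g$.

**Lemma 3.** *Suppose that no job of $S$ is released before $r$, and define $M$ by $g(S)=rp(S)+\frac12p^2(S)+M$. Then for every $D\ge0$,*
$$M\ \ge\ Dp(S)-\frac{mD^2}{2}+\frac12\sum_{j\in S}\big((p_j-D)^+\big)^2 .$$
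*In particular, $2M\ge p^2(S)$ and $2M\ge p(S)^2/m$.*

*Proof.* We have $f_S(t)=0$ for $t\le r$. For $x\ge0$, the difference $p(S)-f_S(r+x)$ is at least $p(S)-mx$, and also at least $\sum_{j\in S}(p_j-x)^+$. Integrate the first bound over $x\le D$ and the second over $x\ge D$. The special cases are $D=0$ and $D=p(S)/m$. ∎

For $r=0$, the second special case is the bound of Eastman, Even and Isaacs [4]. Treating long jobs separately is familiar from the analysis of list scheduling without release dates by Kawaguchi and Kyan [9], for which a proof by linear programming was recently given in [2].

## 3 Ratio 2 on any number of machines

Fix $c\in(0,1]$ and put $b=cm$. The *load* $L(t)$ is the total remaining processing time of the jobs that are running at time $t$.

> **Algorithm $\mathcal A_c$.** Whenever a machine is idle and some job is waiting, let $j$ be the waiting job of highest priority. If $L(t)+p_j\le bt$, start $j$ and repeat. Otherwise start nothing.

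Releases and completions at time $t$ are taken into account before the decisions at $t$. Between events, $L(t)-bt$ is linear and strictly decreasing, so the next time at which the test succeeds is well defined. With two heaps, the algorithm uses $O(n\log n)$ arithmetic operations. Tao's rule is $\mathcal A_1$. The test guarantees that $L(t)\le bt$ at all times.

Fix a set $N_k$, and consider the union of the closed intervals $[r_j,s_j]$ for $j\in N_k$. Each connected component $[r,E]$ of this union defines a *block* $A$, which consists of the jobs of $N_k$ whose intervals lie in it. The blocks partition $N_k$. No job of $A$ is released before $r$, and the last one starts at $E$.

By (1) and Lemma 2, the algorithm costs at most $\rho Z$ if every block of every $N_k$ satisfies
$$\sum_{j\in A}p_jC_j\le\rho\, g(A). \tag{2}$$

From now on we work with one block $A$, and write
$$P=p(A),\qquad Q=p^2(A),\qquad q=\max_{j\in A}p_j,\qquad g(A)=rP+\tfrac12Q+M .$$
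A job of any priority that was started strictly before $r$ is called *old*.

**Lemma 4.**
1. *At time $r$, the old jobs have at most $br$ units of work left.*
2. *A job that the algorithm starts before some job of $A$ is old or belongs to $A$.*
3. *If a machine is idle at time $\tau\in[r,E)$, then $L(\tau)>b\tau-q$.*

*Proof.* Part 1 follows from $L(t)\le bt$.

For every $\tau\in[r,E)$, some $j\in A$ has $r_j\le\tau<s_j$. Hence some job of $A$ is waiting at every decision from time $r$ until the last job of $A$ is started. At each such decision, the waiting job of highest priority belongs to $N_k$. Its interval meets $[r,E]$, so it belongs to $A$. This proves part 2. If a machine is left idle, that job has failed the test, which proves part 3. ∎

The next lemma rests on the following observation. If little work extends beyond time $t$, then shortly before $t$ a few running jobs cannot carry a large load. By Lemma 4, many machines must then be busy. Define
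$$H=\sum_{i=0}^{m-1}\frac1{b+i},\qquad\theta=\frac1{bH},$$
and note that $\theta\le1$.

**Lemma 5.** *Suppose that $H\le1$. For $j\in A$, let $P_j$ be the total processing time of the jobs of $A$ that the algorithm starts before $j$. Then*
$$s_j\le(1+c)r+\frac qb+\theta P_j .$$

*Proof.* Put $t=s_j$ and $z=t-(1+c)r-q/b$. We may assume that $z>0$. Let $W$ be the work performed during $[r,t)$. Let $X$ be the work left at time $t$ on all jobs started before $j$. By parts 1 and 2 of Lemma 4,
$$W+X\le br+P_j. \tag{3}$$

Let $0\le i<m$, and suppose that at most $i$ machines are busy at a time $\tau\in[r,t)$. Then $L(\tau)\le i(t-\tau)+X$. Combining this with part 3 of Lemma 4 gives
$$(b+i)(t-\tau)\ >\ bt-q-X\ =\ (b+m)cr+bz-X,$$
where we used $b(1+c)=(b+m)c$. Consequently
$$t-\tau>\ell_i:=cr+\frac{bz-X}{b+i}.$$

Now $\ell_i\le cr+z\le t-r$. Thus the times in $[r,t)$ at which more than $i$ machines are busy have measure at least $\ell_i$. This holds trivially if $\ell_i\le0$. Summing over $i$ yields
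$$W\ge\sum_{i=0}^{m-1}\ell_i=br+H(bz-X).$$
With (3) we obtain $P_j\ge bHz+(1-H)X\ge bHz$, that is, $z\le\theta P_j$. ∎

Since $\sum_{j\in A}p_jP_j=(P^2-Q)/2$, it follows that when $H\le1$,
$$\sum_{j\in A}p_jC_j\le(1+c)rP+\frac{qP}{b}+\frac\theta2P^2+\Big(1-\frac\theta2\Big)Q. \tag{4}$$
We now compare (4) with Lemma 3.

**Lemma 6.** *Let $m\ge2$ and $\gamma=\min\{1+c,\,2c+\theta\}$. Suppose that $H\le1$, that $bc>1$, and that*
$$\Big(\frac1b+\theta\Big)^2\le2\Big(c-\frac1b\Big)\Big(\frac{\gamma}{m-1}-\theta\Big). \tag{5}$$
*Then (2) holds with $\rho=1+c$.*

*Proof.* Let $u=\max\{q,P/m\}$ and $v=P-u$. We claim that
$$2M\ge u^2+\frac{v^2}{m-1}. \tag{6}$$
If $u=P/m$, the right side equals $P^2/m$, and Lemma 3 applies. If $u=q$, take $D=v/(m-1)\le q$ in Lemma 3 and keep only the longest job in the sum. This gives $2M\ge2DP-mD^2+(q-D)^2$, which is (6).

Put $\eta=1-c-\theta$ and $\eta^-=(-\eta)^+$, so that $\gamma=1+c-\eta^+$. By (4), we have to show that
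$$\frac{2qP}b+\theta P^2+\eta Q\le2(1+c)M .$$
From $q^2\le Q\le2M$ we get $\eta Q\le2\eta^+M-\eta^-q^2$. It therefore suffices to prove
$$\frac{2qP}{b}-\eta^-q^2+\theta P^2\le2\gamma M .$$

Since $\eta^-\le\theta\le1$ and $b\le m$, the left side is nondecreasing in $q$ on $[0,P/m]$. We may thus replace $q$ by $u$. After substituting $P=u+v$ and using (6), it remains to show that
$$2\Big(c-\frac1b\Big)u^2-2\Big(\frac1b+\theta\Big)uv+\Big(\frac\gamma{m-1}-\theta\Big)v^2\ge0 .$$
The first coefficient is positive, and (5) says that the discriminant is not positive. ∎

**Theorem 7.** *For every $m$, the schedule of $\mathcal A_1$ costs at most $2Z$. In particular, $\mathcal A_1$ is 2-competitive.*

*Proof.* Here $b=m$ and $H\le1$. If $m=1$, then $\theta=1$. From (4), the inequality $qP\le(P^2+Q)/2$ and Lemma 3, we get
$$\sum_{j\in A}p_jC_j\le2rP+P^2+Q\le2g(A).$$

If $m\ge2$, we verify (5), in which $\gamma=2$. The inequality between the harmonic and arithmetic means gives $H\ge2m/(3m-1)$, and so $\theta\le(3m-1)/(2m^2)$. The right side of (5) minus the left side is therefore at least
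$$\frac{m^2+4m-1}{m^3}-\frac{(5m-1)^2}{4m^4}=\frac{(m-1)^2(4m-1)}{4m^4}>0 .$$
∎

By [8], no deterministic algorithm has ratio below 2 for $m=1$. Hence 2 is the smallest deterministic ratio that holds for all $m$.

## 4 Ratios below 2

The last inequality above is strict, which leaves room to decrease $c$.

**Theorem 8.** *For every $m\ge2$ there is a $c<1$ such that the schedule of $\mathcal A_c$ costs at most $(1+c)Z$.*

*Proof.* At $c=1$, all three inequalities assumed in Lemma 6 are strict. Their two sides are continuous in $c$. ∎

The following values satisfy the hypotheses of Lemma 6. The last three rows are rounded.

| $m$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| ratio $1+c$ | 1.98 | 1.94 | 1.91 | 1.87 | 1.82 |
| $H$ | 0.8480 | 0.8239 | 0.8181 | 0.8188 | 0.8318 |
| left side of (5) | 1.2362 | 0.6163 | 0.3727 | 0.1811 | 0.0721 |
| right side of (5) | 1.2951 | 0.6317 | 0.3823 | 0.1900 | 0.0725 |

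Whenever Lemma 6 applies, $1+c$ is the exact ratio of $\mathcal A_c$. To see this, release $m$ jobs of length $c$ and weight 0 at time 1. They all start immediately. A job of length $\epsilon$ and weight 1 released at time $1+\epsilon$ must then wait until time $1+c$.

For large $m$ we obtain more by spreading the slack of each job over the time during which it runs.

**Theorem 9.** *For every $m$, the schedule of $\mathcal A_{0.67}$ costs at most $(1.67+1.5/\sqrt m)Z$.*

*Proof.* Put $c=0.67$, $\rho=1+c$, $\lambda=1.495$ and $t_0=\rho r+q/b$. We will show that
$$\sum_{j\in A}p_j(C_j-t_0)\le\rho\big(\tfrac12Q+M\big). \tag{7}$$
This gives $\sum_{j\in A}p_jC_j\le\rho g(A)+qP/b$. The theorem then follows, because $1/c<1.5$ and, by Lemma 3,
$$\frac{qP}{m}\le\frac{q^2+P^2/m}{2\sqrt m}\le\frac{g(A)}{\sqrt m}.$$

If $E\le t_0$, the left side of (7) is at most $Q\le\frac12Q+M$. Otherwise we rescale time so that $E=t_0+\lambda$. This is allowed because both the algorithm and (7) are invariant under scaling.

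*Step 1: reduction to an integral.* Define
$$\varphi(\tau,x)=\rho+t_0-\tau+cx+\rho(x-1)^+ .$$
Direct integration gives
$$\Delta_j:=\int_{s_j}^{C_j}\varphi(\tau,C_j-\tau)\,d\tau=\rho\Big(p_j+\tfrac12p_j^2+\tfrac12\big((p_j-1)^+\big)^2\Big)-p_j(C_j-t_0).$$
By Lemma 3 with $D=1$, inequality (7) follows from $\sum_{j\in A}\Delta_j\ge\rho m/2$.

Every job of $A$ starts by time $E$. If $x=C_j-E>0$, the part of $\Delta_j$ that comes from times after $E$ is
$$(\rho-\lambda)x-\tfrac12(1-c)x^2+\tfrac12\rho\big((x-1)^+\big)^2 .$$
For $x\le1$ this equals $0.175x-0.165x^2\ge0$. For $x\ge1$ it equals $cx^2-\lambda x+\rho/2$, which is nonnegative because $\lambda^2\le2\rho c$. So it suffices to prove
$$\int_r^E\Phi(\tau)\,d\tau\ge\frac\rho2=0.835,\qquad\text{where }\ \Phi(\tau)=\frac1m\sum_{j\in A:\ s_j\le\tau<C_j}\varphi(\tau,C_j-\tau). \tag{8}$$
Note that $\Phi\ge0$ on $[r,E)$, since $\lambda<\rho$.

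*Step 2: a clock that discounts the old jobs.* For $\tau\in[r,E]$, let

- $m\beta(\tau)$ be the number of running jobs of $A$,
- $my(\tau)$ be their remaining work, and
- $m\omega(\tau)$ be the work performed on old jobs since time $r$.

Lemma 4 gives $\omega\le cr$. Set
$$\sigma(\tau)=\tau-r-\omega(\tau)-q/b .$$
This function is continuous and piecewise linear. Its slope satisfies $\beta\le\sigma'\le1$, with $\beta=\sigma'$ when all machines are busy. We have $\sigma(r)<0$ and $\sigma(\tau)\ge\tau-t_0$, and hence $\sigma(E)\ge\lambda$.

Call $\tau\in[r,E)$ *idle* if some machine is idle at $\tau$. At an idle time, Lemma 4 gives $my+br-m\omega>b\tau-q$, and therefore
$$y(\tau)\ge c\,\sigma(\tau). \tag{9}$$

Consider a time with $0\le\sigma\le\lambda$. There $\varphi(\tau,x)\ge(\rho-\sigma)\max\{1,x\}+cx$, so that $\Phi\ge(\rho-\sigma)\max\{\beta,y\}+cy$. With $a(\sigma)=c\sigma(\rho+c-\sigma)$, we conclude that
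$$\Phi\ge\sigma'\,a(\sigma)\ \text{ at idle times},\qquad\Phi\ge\sigma'\,(\rho-\sigma+cy)\ \text{ at other times}. \tag{10}$$

*Step 3: the load left by an idle time.* Let $u$ be the supremum of 0 and of all values $\sigma(\tau)\le1.05$ taken at idle times. The function $y$ decreases at rate $\beta\le\sigma'$ and jumps only upwards. By (9), we therefore have $y\ge(\rho u-\sigma)^+$ whenever $\sigma>u$.

The function $a(\sigma)-(\rho-\sigma)$ is concave and exceeds 0.28 at $\sigma=1.05$ and at $\sigma=\lambda$. It thus exceeds 0.28 between these points. Hence (10) gives $\Phi\ge\sigma'\psi(\sigma)$, where
$$\psi(\sigma)=\begin{cases}\min\{a(\sigma),\ \rho-\sigma\}&0\le\sigma\le u,\\ \rho-\sigma+c(\rho u-\sigma)^+&u<\sigma\le1.05,\\ \rho-\sigma+\min\{0.28,\ c(\rho u-\sigma)^+\}&1.05<\sigma\le\lambda.\end{cases}$$
By a change of variable, (8) follows from $\int_0^\lambda\psi\ge0.835$. In checking this we use that $a(\sigma)\le\rho-\sigma$ on $[0,0.83]$. Indeed, $a$ is increasing there and $a(0.83)=0.839711<0.84$.

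*Case $u\le0.83$.* Then $\rho u\le\lambda$ and $c(\rho u-1.05)\le0.28$. So $F(u):=\int_0^\lambda\psi-0.835$ satisfies
$$\begin{aligned}F(u)&=\int_0^ua(\sigma)\,d\sigma+\int_u^\lambda(\rho-\sigma)\,d\sigma+\frac{c^3u^2}2-0.835\\&=0.5441375-1.67u+1.4342815u^2-\frac{0.67}{3}u^3 .\end{aligned}$$
We have $F''\ge1$ on $[0,0.83]$, $F(0.7)>0.0013$ and $|F'(0.7)|<0.01$. By Taylor's formula, $F(u)\ge0.0013-0.01^2/2>0$.

*Case $u>0.83$.* By concavity, $a(\sigma)\ge\rho-\sigma-0.0003$ on $[0.83,\lambda]$. Hence
$$\int_0^\lambda\min\{a(\sigma),\rho-\sigma\}\,d\sigma\ \ge\ 0.4123+0.3374-0.0002\ >\ 0.749 .$$
The function $\psi$ is nowhere below this integrand. At $\sigma=u+x$ with $0<x\le0.445$, it exceeds the integrand by at least $\min\{0.28,\ c(0.556-x)\}$. This last expression is concave in $x$, equals 0.28 for $x\le0.13$, and exceeds 0.074 at $x=0.445$. Its integral is thus at least
$$0.13\cdot0.28+0.315\cdot\frac{0.28+0.074}{2}>0.092 .$$
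So $\int_0^\lambda\psi>0.841$, and (8) holds in both cases. ∎

## 5 Concluding remarks

Since $Z$ is also a lower bound for preemptive schedules, Theorems 7–9 hold for the on-line version of $P|r_j,pmtn|\sum_jw_jC_j$, although the algorithm never preempts. They also bound the gap of the relaxation of Section 2.

The algorithm uses the weights only through the order of the ratios $w_j/p_j$. Its schedule therefore meets the stated guarantee simultaneously for all nonnegative weight vectors compatible with that order.

The best deterministic ratio for a fixed $m\ge2$ remains open. For large $m$ it lies between 1.309 [17] and $1.67+o(1)$.
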